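# A look-ahead selection rule for the preflow-push max-flow algorithm: O(n²) pushes on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network with $n$ nodes and $m$ edges, the preflow-push method makes $O(n^2\sqrt m)$ pushes under the highest-level selection rule. We ask how few pushes suffice if the rule may choose both nodes and edges and may look ahead. For a class of real-capacity networks that includes all undirected networks, we give a rule that reaches a maximum preflow after at most $m+2n$ pushes, without raising any label above 2. The complete run makes fewer than $n^2$ nonsaturating pushes and fewer than $n^2+m$ pushes in all (we assume $n$ odd; otherwise add an isolated node). On some undirected networks every rule makes more than $n^2-3n$ nonsaturating pushes. If inactive nodes may be relabeled, the upper bounds hold for all directed networks, and the complete run needs only $m+5n$ pushes. The look-ahead solves minimum-cut problems, so the results bound the number of basic operations and do not give a faster max-flow algorithm.

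*Keywords:* Algorithms; Max-flow problem; Preflow-push method; Selection rules; Potential function arguments

## 1. Introduction

The preflow-push method of Goldberg and Tarjan [11] computes a maximum flow by two local operations, push and relabel. It prescribes the amount of every push, but leaves open which active node and which eligible edge come next. These choices, the selection rule, determine the length of the run.

Cheriyan and Maheshwari [6] proved that an implementation of the highest-level rule makes $\Theta(n^2\sqrt m)$ pushes in the worst case. Tunçel [18] extended the upper bound to arbitrary choices of edges. Cheriyan and Mehlhorn [7] derived it from a simple potential function, and noted that no rule with a better guarantee was known. We know of no better published bound for the unmodified method, even for undirected networks and rules of unlimited computing power.

Knowing a maximum flow in advance does not obviously help. A push moves as much as it can, so a node cannot divide its excess between two edges unless it saturates one of them. It has to send too much and wait for the surplus to come back. The surplus can return only after relabelings, and a node can be relabeled only when all its eligible edges are gone. Thus every correction may force new unwanted pushes.

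We show that a single depth-first search can make all the corrections. Call a network *accessible* if, for every edge $(z,w)$ between two nonterminal nodes, there is an edge $(w,z)$ or an edge from the source to $z$. Undirected networks and bipartite transportation networks are accessible. Any network can be made accessible, without changing its minimum cuts, by adding capacity on at most $2n$ terminal edges.

On accessible networks, our rule reaches a maximum preflow after $O(n+m)$ operations, using only the labels 0, 1 and 2 at nonterminal nodes. For odd $n$, the whole run has fewer than $n^2$ nonsaturating pushes (Theorem 2). In the worst case this is optimal up to an additive $3n$ (Theorem 8). The total number of pushes is below $n^2+m$, so the usual $O(nm)$ term for saturating pushes disappears as well. If inactive nodes may be relabeled, as they are by the gap and global relabeling heuristics [8], then $O(n+m)$ pushes suffice on every directed network (Theorem 7).

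The results have three limitations. They use the all-zero initial labels of [7,11]. They leave open the case of general directed networks when only active nodes may be relabeled. Finally, the rule is computable in polynomial time, but it makes up to $2m+n$ minimum-cut computations. Good running times are obtained by other means, such as dynamic trees [5,11], pushes of restricted size [1], restricted pushes with contraction [15], or different methods altogether [4,14]. Our theorems concern the question that remains if the two operations are kept and only their order is chosen.

Several ingredients have earlier sources. Sending too much and returning the surplus goes back to Karzanov [13]. Our look-ahead test is Gale's cut condition [9]. Haeupler and Tarjan [12] gather supplies at a root and then distribute them, in networks whose capacities are all large. Our flows are described by a forest, as in the tilings of zonotopes by spanning trees [2,16], and our treatment of non-tree edges resembles the tree traversals of [3,10]. The new point is that such a flow can be produced by legal pushes and relabelings.

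Section 2 fixes the notation. Section 3 gives the rule and its analysis. Section 4 contains the lower bounds.

## 2. The max-flow problem and the preflow-push method

### 2.1. The problem

A network is a directed graph $G=(V,E)$ with $n\ge3$ nodes and $m$ edges, a source $s$, a sink $t$, and a positive real capacity $cap(e)$ on each edge. There are no loops or parallel edges. An undirected edge is a pair of opposite edges of equal capacity. Put $V^+=V\setminus\{s,t\}$.

For a function $f$ on $E$ with $0\le f\le cap$, let $excess(v)$ be the flow into $v$ minus the flow out of $v$. Then $f$ is a *preflow* if the excess is nonnegative on $V^+$, and a *flow* if it is zero on $V^+$. The problem is to find a flow that maximizes $excess(t)$. A preflow is *maximum* if $excess(t)$ equals this maximum.

The network is *accessible* if $(z,w)\in E$ with $z,w\in V^+$ implies $(w,z)\in E$ or $(s,z)\in E$. Adding one unit of capacity from $s$ to $v$ and from $v$ to $t$, for each $v\in V^+$, makes any network accessible and adds exactly $n-2$ to every $(s,t)$-cut.

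### 2.2. The method

Set $cap=f=0$ on non-edges. The *residual capacity* of a pair is
$$r(v,w)=cap(v,w)-f(v,w)+f(w,v),$$
and $(v,w)$ is a *residual edge* if $r(v,w)>0$. Each node has an integer label $d(v)$. A residual edge $(v,w)$ is *eligible* if $d(w)<d(v)$. A node of $V^+$ is *active* if it has positive excess.

A *push* across $(v,w)$ moves $\delta=\min(excess(v),r(v,w))$ units from $v$ to $w$. It is *saturating* if $\delta=r(v,w)$. A *relabeling* of $v$ adds one to $d(v)$. We call an operation *legal* if Table 1 permits it.

**Table 1.** The preflow-push method

```
saturate the edges out of s; all other edges carry no flow;
d(s) = n, and d(v) = 0 for v ≠ s;
while some node is active
   { select an active node v;
     if v has an eligible edge, select one and push across it;
     otherwise relabel v; }
```

**Proposition 1** (Goldberg and Tarjan [11]). *Every run keeps $d(v)\le d(w)+1$ for all residual edges $(v,w)$, makes at most $2n^2$ relabelings, and ends with a maximum flow.*

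For complete runs we assume that $n$ is odd. Adding an isolated node achieves this, and its only effect on the method is to raise $d(s)$ by one.

## 3. The look-ahead selection rule

### 3.1. The rule

Let $W$ be the current set of nodes of $V^+$ with label 0, and let $W_t=W\cup\{t\}$. The rule keeps two kinds of records.

- Some edges are marked as *pledged*. The rule plans to saturate such an edge later. To *release* an edge is to remove the mark. Initially no edge is pledged.
- Each $v\in V^+$ has a *reserve* $\rho(v)\ge0$, an amount that the rule plans to send back to $s$. Initially $\rho(v)=r(v,s)$ if $(s,v)\in E$, and $\rho(v)=0$ otherwise.

For node sets $S$ and $T$, let $r(S,T)$ be the total residual capacity from $S$ to $T$, and let $p(S,T)$ be the total capacity of the pledged edges from $S$ to $T$. The *balance* of $v$ is
$$b(v)=excess(v)-\rho(v)-p(v,V).$$
For $S\subseteq W$ define
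$$g(S)=\sum_{v\in S}b(v)-r(S,W_t\setminus S),\qquad \omega=\max_{S\subseteq W}g(S).$$
Since $g(\emptyset)=0$, we have $\omega\ge0$. Informally, $\omega>0$ means that some part of $W$ holds more than it can pass on. Cut functions are submodular, and hence
$$g(S\cup X)+g(S\cap X)\ge g(S)+g(X).\tag{1}$$

The only look-ahead is the computation of $\omega$, which is a minimum-cut problem. Take the residual network on $W_t$. Add capacity $b(v)$ from a new source to $v$ if $b(v)>0$, and capacity $-b(v)$ from $v$ to $t$ if $b(v)<0$. The cut determined by $S$ then has capacity $\sum_{v\in W}\max(b(v),0)-g(S)$.

Table 2 gives the first two stages of the rule. Choices that it leaves open may be made arbitrarily. In scan($w$), the node $w$ first collects the excess that must pass through it, and then tries its own edges one by one.

**Table 2.** Stages 1 and 2

```
/* stage 1 */
while some z in W has ρ(z) > 0
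   { ρ(z) = 0;  if ω > 0 { scan(z); relabel z; } }

/* stage 2 */
while some w in W is active { scan(w); }

scan(w):
 1  relabel w; pledge every edge (z,w) of G with z in W;
 2  while some edge (z,w) is pledged
 3     { release (z,w);
 4       if ω > 0 { if z is inactive { push across (w,z); }  visit(z,w); } }
 5  while w is active and has an eligible edge (w,z)
 6     { push across (w,z);
 7       if ω > 0 { visit(z,w); } }

visit(z,w):
 8  scan(z); relabel z;
 9  for every pledged edge (z,u) { push across (z,u); release (z,u); }
10  push across (z,w);
11  ρ(w) = ρ(w) + ρ(z) − excess(z);  ρ(z) = excess(z);
```

A call visit($z,w$) makes $z$ a *child* of $w$. This defines a forest, with children ordered by the time of their visit. Let $T_1,\dots,T_k$ be the trees built in stage 1, in order of creation, and let $A$ be the set of their nodes.

Each $v\in A$ gets a *quota* $q(v)$, recorded when scan($v$) is called. It is the current value of $\omega$ if $v$ is a root, and the current value of $\rho(v)$ otherwise. Stage 3 (Table 3) lifts the trees and delivers the quotas to $s$.

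**Table 3.** Stage 3

```
for j = 1, ..., k
   { repeat (n−1)/2 times { tour(root of T_j); } }

tour(v):
   relabel v;
   for each child c of v, in order { push across (v,c); tour(c); }
   relabel v;
   if d(v) = n+1 and q(v) > 0 { push across (v,s); q(v) = 0; }
   if v has a parent u { push across (v,u); }
```

**Theorem 2.** *On an accessible network, the look-ahead rule has the following properties.*

(a) *Stages 1 and 2 are legal and produce a maximum preflow. They make at most $m+2n$ pushes, of which at most $2n$ are nonsaturating, and raise no label above 2.*

(b) *If $n$ is odd, the three stages form a complete run of the method. The run has fewer than $n^2$ relabelings, fewer than $n^2$ nonsaturating pushes, and fewer than $n^2+m$ pushes in all.*

We prove the two parts in the next two subsections.

### 3.2. Reaching a maximum preflow

Three facts can be read off Table 2.

- A node of $W_t$ has never pushed, so $r=cap$ between any two such nodes.
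- A pledged edge enters a node that is executing lines 2–4. That node has label 1, and no flow passes between the ends of the edge before it is handled in line 3 or line 9.
- Every push enters $W_t$ or a node whose scan is in progress.

Call a node $v$ *closed* if $d(v)=2$, $excess(v)=\rho(v)$, no pledged edge is incident to $v$, and no residual edge leads from $v$ to $W_t$. A node that is closed at the end of its visit stays closed until the end of stage 2.

**Claim 3.** *Suppose that scan($w$) is called when $w\in W$ is active and $g(S)\le0$ for all $S\subseteq W\setminus\{w\}$. Let $\mu=\max\{g(S):w\in S\subseteq W\}$ at that time. Then the call terminates and its operations are legal. On return:*

(i) *$\omega=0$, and no pledged edge enters $w$;*

(ii) *every node other than $w$ that left $W$ during the call is closed;*

(iii) *if $w$ is active, then it has no eligible edge and $b(w)=\mu$;*

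(iv) *if $\mu>0$, then $w$ is active.*

**Proof.** We use induction on $|W|$ and a potential function. From the end of line 1 on, let
$$h(S)=g(S)+p(S,w)+b(w)-r(w,W_t\setminus S),\qquad \Phi=\max_{S\subseteq W}h(S).$$
We show that whenever the test in line 2 or line 5 is reached,
$$\omega=0,\qquad \Phi=\mu,\qquad\text{and (ii) holds.}\tag{2}$$
We also show that $w$ is active at every test in line 2.

*Line 1.* The relabeling is legal, since $w$ is active and has label 0. For a set $S$ not containing $w$, the amount $r(S,w)$ moves from the cut term of $g(S)$ to the pledges. Hence $g(S)$ is unchanged, and now $\omega=0$. Moreover, $h(S)$ equals the old value of $g(S\cup\{w\})$. Thus (2) holds.

*Lines 3, 4 and 6, up to a visit.* In line 3 we have $z\in W$, because closed nodes have no pledged edges. Suppose that $z$ is inactive in line 4. Since $z$ has never pushed, $(s,z)\notin E$. Accessibility gives $(w,z)\in E$. This edge is unused and $w$ is active, so the push is legal and activates $z$. The push in line 6 is legal by the test in line 5.

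These steps do not change $h$. Releasing $(z,w)$ has no effect on sets without $z$. For $z\in S$, it raises $g(S)$ and lowers $p(S,w)$ by $cap(z,w)$. A push of $\delta$ across $(w,z)$ lowers $b(w)$ by $\delta$. It also raises $g(S)$ by $\delta$ if $z\in S$, and lowers $r(w,W_t\setminus S)$ by $\delta$ otherwise.

If $\omega$ is still zero, then (2) persists. Otherwise visit($z,w$) is called with $z\in W$ active. Since the last test, $g$ has grown only on sets containing $z$, and by at most the present value of $r(z,w)$. Writing $\lambda$ for the value of $\omega$ at the call, we therefore have
$$0<\lambda\le r(z,w),\qquad g(S)\le0\ \text{ if } z\notin S.\tag{3}$$

*The visit is legal.* By (3), the induction hypothesis applies to scan($z$), with $\lambda$ in place of $\mu$. It leaves $z$ active, without eligible edges, and with $b(z)=\lambda$. So $z$ may be relabeled to 2.

The excess of $z$ exceeds the total capacity of its pledged edges. Hence each push in line 9 is legal and moves exactly the pledged capacity. After these pushes, $excess(z)=\rho(z)+\lambda$. By (3), the push in line 10 is legal and moves some amount $\delta\ge\lambda$. Line 11 then transfers $\delta-\lambda$ units of reserve from $z$ to $w$. Now $z$ is closed and $w$ is active.

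*The effect of the visit.* Let $X$ be the set of nodes that leave $W$ during the visit. They are all closed at its end. Use unprimed symbols for the start of the visit and primed symbols for its end, so that $W'=W\setminus X$. We claim that
$$g'(S)=g(S\cup X)-\lambda\qquad\text{for all } S\subseteq W'.\tag{4}$$

Put $Y=S\cup X$. Keeping the sets $Y$ and $W$ fixed, follow the quantity
$$\Gamma=\sum_{v\in Y}\bigl(excess(v)-\rho(v)\bigr)-p(Y,V\setminus W)-r(Y,W_t\setminus Y)$$
through the visit. It starts at $g(Y)$. It ends at $g'(S)$, because the nodes of $X$ are closed. Only nodes of $X$ push, and the possible events are the following.

- Pushes and transfers of reserve inside $Y$ do not affect $\Gamma$. Neither does pledging or releasing an edge into $X$.
- A push into $W_t\setminus Y$ lowers the sum and the residual term equally.
- A push and release in line 9, on an edge into $V\setminus W$, lowers the sum and the pledge term equally.
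- The final push to $w$, together with its transfer of reserve, lowers $\Gamma$ by $\delta-(\delta-\lambda)=\lambda$.

This proves (4). As $g\le\lambda$, it follows that $\omega'=0$. Taking $S=\emptyset$ gives $g(X)=\lambda$, so $X$ maximizes $g$.

During the visit, $w$ receives $p(X,w)$ over pledged edges, and lines 10 and 11 add $\lambda$ to its balance. So $b'(w)=b(w)+p(X,w)+\lambda$. With (4), this gives
$$h'(S)=h(S\cup X)\qquad\text{for all }S\subseteq W'.$$
Thus $\Phi'$ is the maximum of $h$ over the supersets of $X$. But for every $S\subseteq W$, the definition of $h$ and (1) give
$$h(S\cup X)-h(S)\ \ge\ g(S\cup X)-g(S)\ \ge\ g(X)-g(S\cap X)\ \ge\ 0 .$$
Hence $\Phi'=\Phi$, and (2) is restored.

*The end of the call.* Each iteration of the first loop releases an edge into $w$. Each iteration of the second saturates an edge from $w$ to $W_t$, removes a node from $W$, or leaves $w$ inactive. So the call terminates, and (i) and (ii) hold.

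At the end, $g\le0$ and $p(W,w)=0$, so $\mu=\Phi\le b(w)\le excess(w)$. This gives (iv). If $w$ is active, then the second loop ended because $r(w,W_t)=0$. In that case $h(\emptyset)=b(w)$, which gives (iii). ∎

**Claim 4.** *Stages 1 and 2 are legal and end with a maximum preflow. At that time all active nodes are in $A$, all nodes of $A$ have label 2, and no residual edge leaves $A\cup\{s\}$.*

**Proof.** Initially all balances are nonpositive, so $\omega=0$. Setting $\rho(z)=0$ raises $g$ only on sets containing $z$. Moreover, $z$ is active, since $(s,z)\in E$. If $\omega$ becomes positive, Claim 3 applies with $\mu=\omega$. The scan and the relabeling are then legal, and they restore $\omega=0$. Since $g$ rose by at most $r(z,s)$, we also obtain
$$0<q(z)\le r(z,s)\qquad\text{for every root }z\in A.\tag{5}$$

In stage 2, Claim 3 applies with $\mu\le0$. All nodes involved have reserve zero, and no edge out of the root $w$ is pledged. So $b(w)=excess(w)$, and by (iii) the scan leaves $w$ inactive. By (ii), its descendants are inactive too. None of these nodes receives flow again. Hence, when the stage ends, only nodes of $A$ are active.

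After stage 1, no residual edge leads from $A$ to $W_t$. Stage 2 does not touch $A$, and no push has entered $s$. Thus no residual edge leaves $A\cup\{s\}$. All other nodes except $t$ have zero excess, so $excess(t)$ equals the capacity of this cut. ∎

We now count the operations of stages 1 and 2. Each node is relabeled at most twice. There are at most two pushes between a node and its parent, one just before the visit and one in line 10.

Any other push occurs in line 9, or in line 6 without a subsequent visit. It crosses an edge of $G$. No edge is crossed twice in this way: line 9 pushes once to each of some ancestors, and line 6 pushes once to each of some nodes of $W_t$. So there are at most $m$ such pushes.

Such a push is nonsaturating only if it ends a scan with the scanned node inactive. By Claim 3(iv), this happens only at the roots of stage 2, and at most once at each. Theorem 2(a) follows.

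### 3.3. Returning the excess to the source

For $v\in A$, let
$$\sigma(v)=\sum_x\bigl(excess(x)-q(x)\bigr),$$
where $x$ ranges over $v$ and its descendants. Thus
$$excess(v)=\sigma(v)+q(v)-\sum_{c\text{ child of }v}\sigma(c).\tag{6}$$

**Claim 5.** *At the start of stage 3, every root has $\sigma=0$. Every node $v\in A$ with a parent $u$ has $\sigma(v)\le0$ and*
$$-r(u,v)<\sigma(v)\le r(v,u).\tag{7}$$

**Proof.** Consider the end of visit($v,u$), and let $\delta\ge\lambda>0$ be as in the proof of Claim 3. The nodes of the subtree of $v$ are closed, so their excesses equal their reserves. They left $W$ with reserves equal to their quotas. The only reserve that has left the subtree is the amount $\delta-\lambda$ transferred to $u$. Hence $\sigma(v)=\lambda-\delta\le0$. Also $r(u,v)\ge\delta$, and (7) follows.

A root $z$ starts its scan with reserve zero and ends it with $excess(z)=\rho(z)+q(z)$. No reserve leaves its tree, so $\sigma(z)=0$.

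None of these quantities changes again before stage 3. ∎

A push between $v$ and $u$ changes the three terms of (7) by the same amount, and pushes on other tree edges change none of them. So pushes on tree edges preserve (7).

**Claim 6.** *If $n$ is odd, stage 3 is legal and leaves no active node.*

**Proof.** Consider a tour of $T_j$. It starts with all nodes of $T_j$ at some even label $\ell\le n-1$, and ends with all of them at $\ell+2$. The earlier trees have label $n+1$.

We first check that a node $v$ has no eligible edge when it is relabeled. When $v$ received label 2, it had no residual edge to the set $W_t$ of that time, and no flow has passed between $v$ and that set since. Hence each residual edge out of $v$ leads to one of the following:

- the source, which has label $n\ge\ell+1$;
- a node of an earlier tree;
- a node of $T_j$ that left $W$ before scan($v$) ended.

All these nodes have label at least $\ell$. The tour follows the order of the original search, so they all have label at least $\ell+1$ by the second relabeling of $v$. This is what is needed.

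Next we check activity and the pushes, apart from those at the end of tour($v$) in the last tour. Every push goes down one level. An edge from a parent to a child is residual when it is used, because the previous push between the two went the other way. The same holds for the edge back. Each push activates the node that operates next. The root is active before the first tour by Claim 3(iv), and before later tours because it received the last push, if there was one. So all tours but the last are legal.

After such a tour we again have $\sigma(v)\le0$ for every nonroot $v$, by induction from the leaves. If the push from $v$ to its parent was saturating, this follows from (7). Otherwise $excess(v)=0$, and it follows from (6).

It remains to treat the last tour, where $\ell=n-1$. We show by induction from the leaves that tour($v$) is legal and leaves no excess and no quota in the subtree of $v$, provided that $v$ is the root or that $\sigma(v)>0$ at the call. In both cases $\sigma(v)+q(v)>0$.

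Consider the moment when $v$ is about to push to a child $c$. The earlier children have $\sigma=0$, and the others have $\sigma\le0$. By (6) and (7), both $excess(v)$ and $r(v,c)$ exceed $-\sigma(c)$. The push therefore makes $\sigma(c)$ positive, and the induction hypothesis applies to $c$.

When all children are done, $excess(v)=\sigma(v)+q(v)$. If $v$ is the root, this equals $q(v)$, and by (5) one push delivers it to $s$. Otherwise $q(v)$ is either zero or the initial reserve $r(v,s)$, so exactly $q(v)$ goes to $s$. This leaves the excess $\sigma(v)>0$, and by (7) the push to the parent moves all of it. ∎

In stage 3, each nonroot node exchanges $n-1$ pushes with its parent, and each node pushes at most once to $s$. Adding the counts of Section 3.2, the run has at most $m$ saturating pushes on non-tree edges and at most $(n+2)(n-2)<n^2$ further pushes. It has at most $(n+1)(n-2)$ relabelings. This completes the proof of Theorem 2. ∎

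The rule evaluates $\omega$ at most $2m+n$ times: once per iteration of stage 1, and at most once per edge in each of lines 4 and 7. At most $n-2$ evaluations are positive, since each of these removes a node from $W$. Given their positions, which take $O(n\log n)$ bits, stages 1 and 2 run in $O(n+m)$ time with unit-cost arithmetic. For short descriptions of maximum flows by node potentials, see Trabelsi [17].

Accessibility was needed only to activate a node before its first relabeling, and all tours but the last serve only to raise labels. Both can be dropped if inactive nodes may be relabeled.

**Theorem 7.** *Suppose that any node of $V^+$ without an eligible edge may be relabeled, whether active or not. Then a look-ahead rule achieves the bounds of Theorem 2(a) on every directed network. If $n$ is odd, it finds a maximum flow with fewer than $n^2$ relabelings and at most $m+5n$ pushes, of which at most $5n$ are nonsaturating.*

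**Proof.** Omit the push in line 4. In the proof of Claim 3, the initial activity of $w$ was used only for that push and for the relabeling in line 1. So Claim 3 holds without that hypothesis, and Claims 4 and 5 follow as before.

After stage 2, raise the nodes of $A$ to label $n-1$, one level at a time. This is allowed because no residual edge leaves $A\cup\{s\}$. Then make one tour of each of $T_1,\dots,T_k$. By Claim 5, the analysis of the last tour in Claim 6 applies. These tours add at most three pushes per node. The result is a flow, and it is maximum by Claim 4. ∎

## 4. Lower bounds

We return to the method of Table 1. The leading term $n^2$ in Theorem 2(b) cannot be improved by any rule.

**Theorem 8.** *For every $n\ge4$ there are undirected networks, sparse as well as dense, on which every run of the method makes more than $n^2-3n$ nonsaturating pushes.*

**Proof.** Join $s$ to $t$ and to a node $c$ by edges of capacity 1. Join $c$ to the other $n-3$ nodes, and add any edges among those nodes, all of capacity $2n^2+2$.

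Initially one unit of excess sits at $c$. As long as all pushes are nonsaturating, the unit stays whole. The label of its position starts at 0, rises by one with each relabeling, and falls by one with each push. By Proposition 1 there are at most $2n^2$ such pushes, so all edges inside $V^+$ keep residual capacity at least 2. Since also $r(c,s)=2$, no push is ever saturating.

The run ends with a push from $c$ to $s$. At that time $d(c)=n+1$, and the other $n-3$ nodes of $V^+$ have label at least $n$ by Proposition 1. The unit ends at label $n$, so the number of pushes is the number of relabelings minus $n$. This is at least $(n+1)+(n-3)n-n=n^2-3n+1$. ∎

Our last result shows that some hypothesis on the network is needed for the label bound in Theorem 2(a).

**Proposition 9.** *There is a directed network on which every run of the method raises a node of $V^+$ to label 3 before it reaches a maximum preflow.*

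**Proof.** Take an edge $(y,t)$ of capacity 2. For $i=1,2$, take an edge $(s,v_i)$ of capacity 3, edges $(a_i,t)$ and $(b_i,t)$ of capacity 1, and edges
$$(v_i,a_i),\quad(v_i,b_i),\quad(a_i,z_i),\quad(b_i,z_i),\quad(z_i,y)$$
of capacity 7. The network is acyclic and only 6 units enter it, so the last five edges are never saturated. A maximum preflow saturates all edges into $t$, and hence has $f(z_i,y)=1$ for both $i$.

Suppose that one is reached with labels at most 2. Then a node of label 2 never receives flow. By symmetry, let $v_i$ first push its 3 units to $a_i$. Before $b_i$ can receive anything, $a_i$ must push back to $v_i$. This needs $d(a_i)=2$, and hence $d(z_i)\ge1$.

So $z_i$ was active earlier. This means that $a_i$ pushed all its excess $x_i\in\{2,3\}$ to $z_i$, and was reactivated by a push from $z_i$ at label 2. The excess of $z_i$ on reaching label 2 is at most $x_i$, so its first push at that label empties it for good. That push must be the one to $a_i$. Therefore $f(z_i,y)$ already equals 1 when $z_i$ reaches label 2.

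It follows that each $z_i$ pushed $x_i$ to $y$ while $d(y)=0$, and that $y$ later pushed back at label 2. On reaching label 2, the node $y$ has saturated $(y,t)$ and holds $x_1+x_2-2\ge\max(x_1,x_2)$. Its first push back thus cancels all the flow on one edge $(z_i,y)$. As $y$ receives nothing more, this edge ends with flow 0, a contradiction. ∎

Proposition 9 excludes only the label bound. It remains open whether every directed network has a run with $O(n^2)$ pushes when only active nodes may be relabeled.
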